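\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\tV}{\tilde V}
\newcommand{\tI}{\tilde I}
\newcommand{\tv}{\tilde v}
\newcommand{\tx}{\tilde x}
\newcommand{\bx}{\tilde{\mathbf{x}}}
\newcommand{\real}{\operatorname{Re}}

\begin{document}
\title{\LARGE\bf Voltage stabilization in DC microgrids with non-passive loads: the exact load limit of line-independent plug-and-play controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
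\maketitle

\begin{abstract}
We study DC microGrids (mGs) in which every bus hosts a Distributed Generation Unit (DGU), described by an averaged Buck converter model, and a static nonlinear load. Buses are joined by RL lines with time constants at most $\tau$. We show that the three-gain Plug-and-Play (PnP) controllers of Tucci, Riverso and Ferrari-Trecate can be tuned locally so that, in the absence of saturation, every such mG is globally asymptotically stable, provided that the incremental conductance of each load is never below $-C_t/\tau$, where $C_t$ is the local capacitance. The passivity-based analysis of these controllers needs a positive incremental conductance at the operating point for constant-power loads to be admitted. Our transient bounds do not depend on the size or topology of the mG. With constant-power loads and saturating converters that have some headroom at equilibrium, they yield a region of attraction determined by local data. Gains are certified by explicit inequalities containing two common scalars. This test is exact: a DGU that fails it is, for an admissible load, either not asymptotically stable alone or destabilized by a single DGU that passes it. The limit $C_t/\tau$ is also exact. Beyond it, no smooth feedback from voltages and filter currents stabilizes two identical DGUs for all admissible lines, and no bounded input keeps their voltages near the reference uniformly over these lines.
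\end{abstract}

\section{Introduction}
\label{sec:intro}
In an islanded DC mG, bus voltages are held by the converters that interface the sources. Units join and leave over time, and the impedances of the lines are seldom known. Primary controllers should therefore be tuned from local data, and should work in whatever network they end up in.

Tucci, Riverso and Ferrari-Trecate \cite{Tucci} obtained this property with a simple regulator: a static feedback from the local voltage, the filter current and the integral of the voltage error. Their main result \cite[Theorem~1]{Tucci} states that a connected mG is asymptotically stable if each gain vector has a nonzero integral gain and solves a structured Lyapunov inequality in which no line parameter appears. Lines are resistive in their model, and loads are exogenous currents.

Nahata et al.\ \cite{Nahata} extended this theorem to dynamic lines and ZIP (constant impedance, current and power) loads, and replaced the matrix inequality with explicit bounds on the gains; see \cite{Strehle} for a related port-Hamiltonian design. Their argument rests on passivity. It requires $P_L<G_LV_{ref}^2$, where $P_L$ and $G_L$ are the constant-power and conductance parts of the load. A pure constant-power load, however small, is thus excluded. Cucuzzella, Kosaraju and Scherpen \cite{Cucuzzella} removed the restriction by means of a different, nonlinear controller, which feeds back the time derivative of the voltage.

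Decentralized conditions that admit non-passive buses are known for linearized DC networks \cite{Laib,Chevalier,Sun}, and frequency-dependent multipliers shared by all devices have been used to this end in both DC and AC grids \cite{Chevalier,Gorbunov}. These are small-signal results. Closest to our load condition is the work of Belk et al.\ \cite{Belk} on ad hoc mGs, continued in \cite{Cavanagh} with transient guarantees. In \cite{Belk}, sources are controlled voltages behind resistors, and constant-power loads sit at separate buses. Local stability is derived from the Brayton--Moser potential under the inequality $P_L<CV_{min}^2/\tau$, where $\tau$ bounds the line time constants, together with bounds on the total power and the total line resistance. The role of the ratio $C/\tau$ is therefore known from \cite{Belk}, in a model without converter filter dynamics.

In this paper we keep the controller structure of \cite{Tucci} and its assumption that each bus has a DGU. We determine exactly how far from passive the loads can be. Suppose that all lines satisfy $L_l/R_l\le\tau$ and that the load of DGU $i$ has slope at least $-g_i$.
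\begin{enumerate}[(i)]
\item If $g_i\le C_{ti}/\tau$ for all $i$, explicit local gains make every unsaturated mG \emph{globally} asymptotically stable, with transient bounds that do not deteriorate with the network (Theorem~\ref{thm:main} and Proposition~\ref{pr:design}). For ZIP loads, the requirement of \cite{Nahata} is relaxed to
\begin{equation}
\label{eq:ziplimit}
P_{Li}<\left(G_{Li}+C_{ti}/\tau\right)V_{ref,i}^2 .
\end{equation}
In this case the guarantee is regional, and it also covers saturating converters with headroom at equilibrium (Corollary~\ref{cor:zip}).
\item The local test on the gains is necessary and sufficient for a DGU to be compatible with all mGs whose units pass the same test (Theorem~\ref{thm:exact}).
\item If the slope of the load at the reference is below $-C_t/\tau$, a sufficiently short line destabilizes two identical DGUs under any given smooth feedback from voltages and filter currents. If commands are bounded, further measurements cannot restore stability uniformly over the lines (Theorem~\ref{thm:limit}).
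\end{enumerate}
The proof of (i) filters the voltages through a first-order multiplier of O'Shea--Zames--Falb type \cite{OShea,ZamesFalb}, a classical tool for monotone nonlinearities. The point is that a single multiplier also works for all admissible lines and for DGUs loaded up to the limit, with storage functions whose initial values are controlled by local data and by the magnetic energy of the lines. The proof of (ii) adapts the worst-case environment idea of Colgate and Hogan \cite{Colgate}; see \cite{Pates} for a converse result of the same kind in frequency control.

Section~\ref{sec:model} gives the model. Section~\ref{sec:design} contains the stability analysis, the design procedure and the PnP operations. The load limit is proved to be unavoidable in Section~\ref{sec:limit}, and Section~\ref{sec:example} works out an example.

\textbf{Notation.} The Euclidean norm is $\|\cdot\|$ and $\jj$ is the imaginary unit. For a polynomial $f$ and a signal $z$, we write $f(\partial)z$ for the result of applying $f(\mathrm{d}/\mathrm{d}t)$ to $z$. A polynomial is Hurwitz if all its roots have negative real part.

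\section{DC microgrid model}
\label{sec:model}
\subsection{Electrical model of DGUs and lines}
The mG is a finite graph with DGUs $\DD=\{1,\dots,N\}$ as nodes and lines $\EE$ as edges. It need not be connected. Each line is given an arbitrary orientation, and $B_{il}$ equals $1$ if line $l$ leaves node $i$, $-1$ if it enters it, and $0$ otherwise. The averaged model is
\begin{subequations}
\label{eq:plant}
\begin{align}
C_{ti}\dot V_i&=I_{ti}-I_{Li}(V_i)-\sum_{l\in\EE}B_{il}I_l, \label{eq:plantV}\\
L_{ti}\dot I_{ti}&=-V_i-R_{ti}I_{ti}+u_i, \label{eq:plantI}\\
L_l\dot I_l&=-R_lI_l+\sum_{i\in\DD}B_{il}V_i . \label{eq:line}
\end{align}
\end{subequations}
Here $V_i$ is the bus voltage, $I_{ti}$ the filter current, $u_i$ the command to the converter, $I_{Li}(\cdot)$ the load characteristic and $I_l$ the line current. The parameters $R_{ti},L_{ti},C_{ti},R_l$ are positive and $L_l\ge0$. If $L_l=0$, equation \eqref{eq:line} is algebraic and $I_l$ is not a state. The model of \cite{Tucci}, with constant disturbances, corresponds to $L_l=0$ and constant functions $I_{Li}$.

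\subsection{Admissible loads and lines}
The designer of DGU $i$ knows a single number $g_i\ge0$ about the load.
\begin{assum}
\label{ass:load}
For all $i\in\DD$, the function $I_{Li}:\Rset\to\Rset$ is locally Lipschitz and $V\mapsto I_{Li}(V)+g_iV$ is nondecreasing.
\end{assum}
For instance, the current-limited constant-power load $I_L(V)=P_L/\max\{V,V_{min}\}$ is admissible with $g=P_L/V_{min}^2$. Ideal ZIP loads, which are singular at $V=0$, are treated in Corollary~\ref{cor:zip}. The information on the lines is also a single number $\lambda\ge0$, common to the whole mG.
\begin{assum}
\label{ass:line}
For all $l\in\EE$, one has $\lambda L_l\le R_l$.
\end{assum}
If all time constants $L_l/R_l$ are at most $\tau$, any $\lambda\in[0,1/\tau]$ can be used. The time constant of a line depends on the cable type and not on its length. No bound is placed on the resistances themselves.

\section{Design of stabilizing voltage controllers}
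\label{sec:design}
\subsection{Structure of local controllers}
For a constant reference $V_{ref,i}$, the controller introduced in \cite{Tucci} and the references therein is
\begin{equation}
\label{eq:ctrl}
\dot v_i=V_{ref,i}-V_i,\qquad u_i=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i .
\end{equation}
We set $K_i=[k_{1,i}\ k_{2,i}\ k_{3,i}]$ and work with the equivalent parameters
\begin{equation*}
a_i=\frac{1-k_{1,i}}{L_{ti}},\qquad b_i=\frac{R_{ti}-k_{2,i}}{L_{ti}},\qquad c_i=\frac{k_{3,i}}{L_{ti}} .
\end{equation*}
If all $c_i$ are nonzero, \eqref{eq:plant}--\eqref{eq:ctrl} has exactly one equilibrium, given by $\bar V_i=V_{ref,i}$ and
\begin{equation}
\label{eq:equil}
\bar I_l=\frac1{R_l}\sum_iB_{il}\bar V_i,\qquad
\bar I_{ti}=I_{Li}(\bar V_i)+\sum_lB_{il}\bar I_l,\qquad
c_i\bar v_i=a_i\bar V_i+b_i\bar I_{ti}.
\end{equation}
The corresponding command is $\bar u_i=\bar V_i+R_{ti}\bar I_{ti}$. A tilde denotes the deviation from the equilibrium. We write $\tx_{[i]}=[\tV_i,\tI_{ti},\tv_i]^T$, and $\bx$ collects all $\tx_{[i]}$ and all $\tI_l$ with $L_l>0$. Under Assumption~\ref{ass:load}, the function
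\[
\phi_i(\tV)=I_{Li}(\bar V_i+\tV)-I_{Li}(\bar V_i)+g_i\tV
\]
is nondecreasing and vanishes at zero. Deviations satisfy \eqref{eq:line} and
\begin{equation}
\label{eq:dgu}
C_{ti}\dot{\tV}_i=g_i\tV_i+\tI_{ti}+w_i,\qquad
\dot{\tI}_{ti}=-a_i\tV_i-b_i\tI_{ti}+c_i\tv_i,\qquad
\dot{\tv}_i=-\tV_i,
\end{equation}
where
\begin{equation}
\label{eq:w}
w_i=-\phi_i(\tV_i)-\sum_lB_{il}\tI_l .
\end{equation}
The linear system \eqref{eq:dgu}, with input $w_i$ and output $\tV_i$, has characteristic polynomial $q_i$ and transfer function $1/Y_i$, where
\begin{equation}
\label{eq:qY}
q_i(s)=C_{ti}s^3+(C_{ti}b_i-g_i)s^2+(a_i-g_ib_i)s+c_i,\qquad Y_i(s)=\frac{q_i(s)}{s(s+b_i)} .
\end{equation}

\subsection{Conditions for stability of the closed-loop mG}
\label{sec:stab}
Besides $\lambda$, the DGUs share an arbitrary constant $\beta>\lambda$. We set $\alpha=\beta-\lambda>0$, and we drop the subscript $i$ whenever a single DGU is considered. We say that a DGU \emph{passes the test} if
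\begin{equation}
\label{eq:T1}
b>\frac{g}{C_t},\qquad 0<c<\Big(b-\frac g{C_t}\Big)(a-gb), \tag{T1}
\end{equation}
and if the numbers
\begin{equation}
\label{eq:f}
\kappa=\frac{\beta c}{\alpha b},\quad f_2=\lambda C_t-g,\quad f_1=a+bf_2-\beta g-\kappa,\quad f_0=\beta(a-gb)+c-(\alpha+b)\kappa
\end{equation}
satisfy
\begin{equation}
\label{eq:T2}
f_2\ge0,\qquad f_0\ge0,\qquad(\alpha+b)f_1\ge\big(\sqrt{f_0}-\sqrt{\alpha bf_2}\big)^2. \tag{T2}
\end{equation}
\begin{assum}
\label{ass:test}
Every DGU $i\in\DD$ passes the test, with the same $\lambda$ and $\beta$.
\end{assum}
By the Routh--Hurwitz criterion, \eqref{eq:T1} holds if and only if $q$ is Hurwitz. It implies that $b$, $c$ and $\kappa$ are positive. Condition \eqref{eq:T2} is an instance of the classical positive-realness test for biquadratic functions (see, e.g., \cite{ChenSmith}). To make this precise, define
\[
e(s)=(s+\alpha)(s+b)=s^2+e_1s+e_0,\qquad f(s)=f_2s^2+f_1s+f_0 .
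\]
Comparing coefficients gives $(s+\beta)q(s)=(C_ts^2+\kappa)e(s)+sf(s)$, that is,
\begin{equation}
\label{eq:Yhat}
\hat Y(s):=\frac{s+\beta}{s+\alpha}\,Y(s)=C_ts+\frac\kappa s+\frac{f(s)}{e(s)} .
\end{equation}
\begin{lem}
\label{lem:freq}
Let \eqref{eq:T1} hold. Then $f$ is not the zero polynomial. Moreover, \eqref{eq:T2} holds if and only if $\real\hat Y(\jj\omega)\ge0$ for all $\omega>0$.
\end{lem}
\begin{proof}
If $f$ were zero, the Hurwitz polynomial $(s+\beta)q(s)$ would be divisible by $C_ts^2+\kappa$, which has imaginary roots. Next, from \eqref{eq:Yhat},
\[
|e(\jj\omega)|^2\real\hat Y(\jj\omega)=f_2\omega^4+(e_1f_1-f_0-e_0f_2)\omega^2+e_0f_0 .
\]
This quadratic in $\omega^2$ is nonnegative for all $\omega>0$ if and only if $f_2\ge0$, $f_0\ge0$ and $e_1f_1-f_0-e_0f_2\ge-2\sqrt{e_0f_0f_2}$. These are the inequalities \eqref{eq:T2}.
\end{proof}

We now attach to each DGU the stable filter
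\begin{equation}
\label{eq:filter}
\ddot z_i+(\beta+b_i)\dot z_i+\beta b_iz_i=\tV_i,\qquad \xi_i=\dot z_i+b_iz_i,\qquad y_i=\tV_i-\lambda\xi_i .
\end{equation}
The filter is used only in the analysis and does not act on the mG. Note that
\begin{equation}
\label{eq:xi}
\dot\xi_i=-\beta\xi_i+\tV_i=-\alpha\xi_i+y_i .
\end{equation}
The next three propositions give dissipation inequalities for DGUs, loads and lines, in which $y_i$ takes the place of the voltage.

\begin{prop}
\label{pr:dgu}
Let a DGU pass the test. There are a number $p>0$ and a positive definite quadratic form $S$ in $(\tV,\tI_t,\tv,z,\dot z)$, depending only on $C_t,g,a,b,c,\lambda,\beta$, such that $\dot S\le yw$ along \eqref{eq:dgu} and \eqref{eq:filter}. Moreover, $2S\ge C_ty^2$, and for $z=\dot z=0$ one has
\begin{equation}
\label{eq:S0}
2S=C_t\tV^2+\frac{\alpha c}{\beta b}\,\tv^2+p\Big(\tI_t-\frac cb\,\tv\Big)^2 .
\end{equation}
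\end{prop}
\begin{proof}
We first change coordinates. Let $d=a-c/b$ and
\[
\chi=\frac{\lambda\xi-\alpha\tv}{\beta},\qquad \delta=\tI_t-\frac cb\,\tv+d(\dot z+\beta z).
\]
The linear map from $(\tV,\tI_t,\tv,z,\dot z)$ to $(y,\delta,\chi,z,\dot z)$ is invertible. From \eqref{eq:dgu}, \eqref{eq:filter} and \eqref{eq:xi} we get
\begin{equation}
\label{eq:coord}
y=e(\partial)z,\qquad\dot\chi=y,\qquad\dot\delta=-b\delta .
\end{equation}
In $w=C_t\dot{\tV}-g\tV-\tI_t$ we substitute $\dot{\tV}=\dot y+\lambda\dot\xi$, the definition of $\delta$, and $\frac cb\tv=(\kappa-\frac cb)\xi-\kappa\chi$. This gives
\[
w=C_t\dot y+\kappa\chi-\delta+\Big[\lambda C_t\dot\xi-g\tV-\Big(\kappa-\frac cb\Big)\xi+d(\dot z+\beta z)\Big].
\]
The bracket is obtained by applying to $z$ the polynomial
\[
\lambda C_ts(s+b)-g(s+\beta)(s+b)-\Big(\kappa-\frac cb\Big)(s+b)+d(s+\beta),
\]
which equals $f(s)$ by \eqref{eq:f}. Hence
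\begin{equation}
\label{eq:wnew}
w=C_t\dot y+\kappa\chi+f(\partial)z-\delta .
\end{equation}

Next we treat the product $y\,f(\partial)z$. Let $h=(\sqrt{f_0}-\sqrt{e_0f_2})^2$. By \eqref{eq:T2}, the polynomial $n(s)=n_2s^2+n_1s+n_0$ with
\[
n_2=\sqrt{f_2},\qquad n_1=\sqrt{e_1f_1-h},\qquad n_0=\sqrt{e_0f_0}
\]
has real nonnegative coefficients. Define
\[
U=\tfrac12(f_1+e_1f_2)\dot z^2+hz\dot z+\tfrac12(e_1f_0+e_0f_1)z^2 .
\]
Expanding $(e(\partial)z)(f(\partial)z)$ and using $f_0+e_0f_2-h=2n_0n_2$, we find
\begin{equation}
\label{eq:U}
y\,f(\partial)z-\dot U=(n_2\ddot z+n_0z)^2+n_1^2\dot z^2\ge\tfrac12\big(n(\partial)z\big)^2 .
\end{equation}
Condition \eqref{eq:T2} gives $f_1\ge0$. If $f_1=0$, then $h=0$, so $f_0=e_0f_2$, and both $f_0$ and $f_2$ are positive because $f\ne0$ (Lemma~\ref{lem:freq}). Therefore
\begin{equation}
\label{eq:nondeg}
f_1>0\quad\text{or}\quad f_0f_2>0 .
\end{equation}
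The matrix of the form $2U$ has nonnegative diagonal entries and determinant
\[
\big[e_1f_1(f_0+e_0f_2)-h^2\big]+e_0f_1^2+e_1^2f_0f_2 .
\]
The bracket is nonnegative, since $e_1f_1\ge h$ and $f_0+e_0f_2\ge h$. The remaining sum is positive by \eqref{eq:nondeg}. Thus $U$ is positive definite. Furthermore, if $n_0=n_2=0$, then $h=0$ and \eqref{eq:nondeg} gives $n_1>0$. It follows that $n(b)>0$.

Finally we treat the product $y\delta$. Let $\mu=e(b)/n(b)$. Then $e(s)-\mu n(s)=(s-b)m(s)$ for a polynomial $m$ of degree at most one, and \eqref{eq:coord} yields
\begin{equation}
\label{eq:cross}
\frac{\mathrm d}{\mathrm dt}\big(\delta\,m(\partial)z\big)=y\delta-\mu\delta\,n(\partial)z .
\end{equation}
Set
\[
S=\tfrac12C_ty^2+\tfrac12\kappa\chi^2+\big[U-\delta\,m(\partial)z+\tfrac12p\delta^2\big].
\]
Since $U$ is positive definite and $m(\partial)z$ is linear in $(z,\dot z)$, we can choose $p\ge\mu^2/(2b)$ so large that the bracket is positive definite in $(z,\dot z,\delta)$. Then $S$ is positive definite, $2S\ge C_ty^2$, and \eqref{eq:S0} holds. Combining \eqref{eq:coord}, \eqref{eq:wnew}, \eqref{eq:U} and \eqref{eq:cross},
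\[
\dot S\le yw-\tfrac12\big(n(\partial)z\big)^2+\mu\delta\,n(\partial)z-pb\delta^2\le yw-\tfrac12\big(n(\partial)z-\mu\delta\big)^2\le yw .\qedhere
\]
\end{proof}

The inequality for the loads is the first-order case of the Zames--Falb inequality \cite{ZamesFalb}. We include its short proof.
\begin{prop}
\label{pr:load}
Under Assumption~\ref{ass:load}, the function $\Phi_i=\frac{\lambda}{\beta^2}\int_0^{\beta\xi_i}\phi_i(\sigma)\,\mathrm d\sigma$ is nonnegative and
\[
\dot\Phi_i\le y_i\phi_i(\tV_i)-\frac\alpha\beta\,\tV_i\phi_i(\tV_i).
\]
\end{prop}
\begin{proof}
Nonnegativity holds because $\phi$ is nondecreasing and $\phi(0)=0$. By \eqref{eq:xi} and monotonicity,
\[
\dot\Phi=\frac\lambda\beta\,\phi(\beta\xi)(\tV-\beta\xi)\le\frac\lambda\beta\,\phi(\tV)(\tV-\beta\xi)=\phi(\tV)\Big(y-\frac\alpha\beta\tV\Big).\qedhere
\]
\end{proof}

\begin{prop}
\label{pr:line}
Under Assumption~\ref{ass:line}, let $\rho_l=R_l-\lambda L_l\ge0$, $r_l=\sum_iB_{il}\xi_i-L_l\tI_l$ and
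\[
T_l=\frac12L_l\tI_l^2+\frac{\lambda^2r_l^2}{2(\beta\rho_l+\alpha R_l)},\qquad
Q_l=\frac{\alpha R_l\rho_l\tI_l^2+\beta(\rho_l\tI_l-\lambda r_l)^2}{\beta\rho_l+\alpha R_l}.
\]
Then
\begin{equation}
\label{eq:Tdot}
\dot T_l=\tI_l\sum_iB_{il}y_i-Q_l .
\end{equation}
If $Q_l$ vanishes identically along a solution, so does $\tI_l$. At states where all $\xi_i$ are zero, $2T_l\le\frac\beta\alpha L_l\tI_l^2$.
\end{prop}
\begin{proof}
We omit the subscript $l$. From \eqref{eq:line} and \eqref{eq:xi}, both for $L>0$ and for $L=0$,
\begin{equation}
\label{eq:r}
\dot r=-\beta r+(R-\beta L)\tI,\qquad
\tI\sum_iB_{i}y_i=\frac{\mathrm d}{\mathrm dt}\Big(\frac12L\tI^2\Big)+\rho\tI^2-\lambda r\tI .
\end{equation}
Since $\lambda(R-\beta L)=\beta\rho-\alpha R$, we obtain
\[
\tI\sum_iB_iy_i-\dot T=\rho\tI^2-\lambda r\tI+\frac{\beta\lambda^2r^2-(\beta\rho-\alpha R)\lambda r\tI}{\beta\rho+\alpha R}
=\rho\tI^2+\frac{\beta\lambda^2r^2-2\beta\rho\lambda r\tI}{\beta\rho+\alpha R}=Q .
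\]
Suppose $Q\equiv0$. If $\rho>0$, then $\tI\equiv0$ directly. If $\rho=0$, then $\lambda>0$ and $L>0$. In this case $r\equiv0$ and $R-\beta L=-\alpha L\neq0$, so the first equation in \eqref{eq:r} gives $\tI\equiv0$. Finally, if all $\xi_i$ vanish, then $r=-L\tI$ and
\[
2T\le L\tI^2\Big(1+\frac{\lambda^2L}{\alpha R}\Big)\le L\tI^2\Big(1+\frac\lambda\alpha\Big)=\frac\beta\alpha L\tI^2 .\qedhere
\]
\end{proof}

We can now state the main result. With $p_i$ as in Proposition~\ref{pr:dgu}, we measure deviations through the positive definite form
\begin{equation}
\label{eq:H}
\HH(\bx)=\sum_{i\in\DD}\Big[C_{ti}\tV_i^2+\frac{\alpha c_i}{\beta b_i}\,\tv_i^2+p_i\Big(\tI_{ti}-\frac{c_i}{b_i}\tv_i\Big)^2\Big]+\frac\beta\alpha\sum_{l\in\EE}L_l\tI_l^2 .
\end{equation}
Lines enter $\HH$ only through the magnetic energy of their current deviations.

\begin{thm}
\label{thm:main}
If Assumptions~\ref{ass:load}, \ref{ass:line} and \ref{ass:test} hold, the equilibrium of \eqref{eq:plant}--\eqref{eq:ctrl} is globally asymptotically stable. Moreover, every solution satisfies, for all $t\ge0$,
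\begin{align}
\sum_{i\in\DD}C_{ti}\big(V_i(t)-V_{ref,i}\big)^2&\le\Big(\frac\beta\alpha\Big)^2\HH(\bx(0)),\label{eq:boundV}\\
\sum_{i\in\DD}\varepsilon_i\|\tx_{[i]}(t)\|^2+\sum_{l\in\EE}L_l\tI_l(t)^2&\le\HH(\bx(0)).\label{eq:boundx}
\end{align}
The positive constants $\varepsilon_i$ and $p_i$ depend only on $R_{ti},L_{ti},C_{ti},g_i,K_i,\lambda$ and $\beta$.
\end{thm}
\begin{proof}
The closed-loop mG and the filters \eqref{eq:filter} form an autonomous system with a locally Lipschitz right-hand side. On its state space, consider
\[
\WW=\sum_{i\in\DD}(S_i+\Phi_i)+\sum_{l\in\EE}T_l .
\]
This function is continuously differentiable, vanishes at the origin, and is bounded below by $\sum_iS_i+\frac12\sum_lL_l\tI_l^2$. It is therefore positive definite and radially unbounded. We add the relations in Propositions~\ref{pr:dgu}, \ref{pr:load} and \ref{pr:line}. By \eqref{eq:w}, all terms containing the $y_i$ cancel, and
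\begin{equation}
\label{eq:Wdot}
\dot\WW\le-\frac\alpha\beta\sum_{i\in\DD}\tV_i\phi_i(\tV_i)-\sum_{l\in\EE}Q_l\le0 .
\end{equation}
Hence the origin is stable, and solutions are bounded and defined for all $t\ge0$.

By the LaSalle invariance theorem \cite[Theorem~4.4]{Khalil}, each solution approaches the largest invariant set contained in the intersection of $\{\dot\WW=0\}$ with a compact sublevel set of $\WW$. Take a solution in this invariant set. It is defined and bounded on the whole real axis. All summands in \eqref{eq:Wdot} are nonnegative, so they vanish along it. From $\tV_i\phi_i(\tV_i)\equiv0$ and $\phi_i(0)=0$ we get $\phi_i(\tV_i)\equiv0$. From $Q_l\equiv0$ and Proposition~\ref{pr:line} we get $\tI_l\equiv0$. Thus $w_i\equiv0$, and $(\tx_{[i]},z_i,\dot z_i)$ solves a linear autonomous system with the Hurwitz characteristic polynomial $q_i(s)(s+\beta)(s+b_i)$. The only solution of such a system that is bounded on $\Rset$ is zero. This proves global attractivity. Since the filters do not act on the mG, its equilibrium is globally asymptotically stable.

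For the bounds, choose $z_i(0)=\dot z_i(0)=0$ and write $\HH_0=\HH(\bx(0))$. At time zero all $\Phi_i$ vanish, so \eqref{eq:S0}, the last statement of Proposition~\ref{pr:line} and \eqref{eq:Wdot} give
\[
2\WW(t)\le2\WW(0)\le\HH_0 .
\]
Inequality \eqref{eq:boundx} follows by taking for $\varepsilon_i$ the smallest eigenvalue of the matrix of $2S_i$. Next, let $\|y\|_C^2=\sum_iC_{ti}y_i^2$. Since $2S_i\ge C_{ti}y_i^2$, we have $\|y(t)\|_C\le\sqrt{\HH_0}$. By \eqref{eq:xi}, $\xi(t)=\int_0^te^{-\alpha(t-t')}y(t')\,\mathrm dt'$, and so $\|\xi(t)\|_C\le\sqrt{\HH_0}/\alpha$. Therefore $\|\tV(t)\|_C\le(1+\lambda/\alpha)\sqrt{\HH_0}$, which is \eqref{eq:boundV}.
\end{proof}

The two bounds let us handle ideal ZIP loads and the limits on the duty cycle.
\begin{cor}
\label{cor:zip}
Let Assumptions~\ref{ass:line} and \ref{ass:test} hold. For $V>0$, let $I_{Li}(V)=G_{Li}V+I^0_{Li}+P_{Li}/V$, where $G_{Li},P_{Li}\ge0$ and
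\begin{equation}
\label{eq:zip}
P_{Li}\le(G_{Li}+g_i)V_{min,i}^2\qquad\text{for some }V_{min,i}\in(0,V_{ref,i}).
\end{equation}
Let the commands \eqref{eq:ctrl} be clipped to $[0,V_{dc,i}]$, and suppose that $\eta_i\le\bar u_i\le V_{dc,i}-\eta_i$ for some $\eta_i>0$. Then the equilibrium \eqref{eq:equil} is asymptotically stable and attracts all solutions with
\begin{equation}
\label{eq:roa}
\HH(\bx(0))<\min_{i\in\DD}\ \min\Big\{\frac{\alpha^2}{\beta^2}\,C_{ti}(V_{ref,i}-V_{min,i})^2,\ \frac{\varepsilon_i\eta_i^2}{\|K_i\|^2}\Big\}.
\end{equation}
Along these solutions \eqref{eq:boundV} and \eqref{eq:boundx} hold, $V_i>V_{min,i}$, and no converter saturates.
\end{cor}
\begin{proof}
Replace each load by $I_{Li}(\max\{V,V_{min,i}\})$ and remove the clipping. By \eqref{eq:zip}, the new loads fulfill Assumption~\ref{ass:load}, so Theorem~\ref{thm:main} applies. Under \eqref{eq:roa}, inequality \eqref{eq:boundV} gives $V_i(t)>V_{min,i}$, and \eqref{eq:boundx} gives $|u_i(t)-\bar u_i|\le\|K_i\|\,\|\tx_{[i]}(t)\|<\eta_i$. The solution of the modified system thus solves the original one, whose solutions are unique while voltages are positive.
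\end{proof}
The level in \eqref{eq:roa} is a minimum of local quantities. The network affects it only through the headroom $\eta_i$ left by the steady-state currents, and not at all if the references are equal.

\subsection{Line-independent controller computation}
\label{sec:comp}
Gains that pass the test can be written down without numerical optimization.
\begin{prop}
\label{pr:design}
For any $\beta>\lambda\ge0$, gains passing the test exist if and only if $g\le\lambda C_t$. In this case one can take any gains with
\begin{equation}
\label{eq:gains}
k_2=R_t-\beta L_t,\qquad k_1<1-\beta gL_t,\qquad0<k_3<(\beta-\lambda)(1-k_1-\beta gL_t).
\end{equation}
The test is still passed after sufficiently small changes of these gains and of $R_t$ and $L_t$.
\end{prop}
\begin{proof}
Necessity is the inequality $f_2\ge0$. Conversely, let $g\le\lambda C_t$. Conditions \eqref{eq:gains} amount to $b=\beta$ and $0<c<\alpha(a-\beta g)$. As $b-g/C_t\ge\alpha$, \eqref{eq:T1} holds. With $\gamma=a-\beta g-c/\alpha>0$, formulas \eqref{eq:f} give
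\begin{equation}
\label{eq:fdesign}
\kappa=c/\alpha,\qquad f_1=\beta f_2+\gamma,\qquad f_0=\beta\gamma,\qquad f(s)=(s+\beta)(f_2s+\gamma).
\end{equation}
Hence $f_0>0$ and $(\alpha+\beta)f_1>f_0+\alpha\beta f_2$, which implies \eqref{eq:T2}. All inequalities are strict, except possibly $f_2\ge0$, which does not involve the gains, $R_t$ or $L_t$. The last claim follows by continuity.
\end{proof}
Taking $\lambda=1/\tau$, Theorem~\ref{thm:main} covers all loads with $g_i\le C_{ti}/\tau$. With $g_i=C_{ti}/\tau$, Corollary~\ref{cor:zip} covers all ZIP loads satisfying \eqref{eq:ziplimit}. Algorithm~\ref{alg:design} summarizes the design.

\begin{algorithm}[!htb]
\caption{Local design for DGU $i$}
\label{alg:design}
\textbf{Input:} local data $R_{ti},L_{ti},C_{ti},g_i$ and common constants $\lambda,\beta$\\
\textbf{Output:} gains $K_i$
\begin{enumerate}[(A)]
\item If $g_i>\lambda C_{ti}$, \textbf{stop}: no gains pass the test.
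\item Choose $K_i$ as in \eqref{eq:gains}, or as any other solution of \eqref{eq:T1} and \eqref{eq:T2}.
\end{enumerate}
\end{algorithm}

\begin{rmk}
\label{rmk:old}
Let $g=0$ and $d=a-c/b$. Condition \eqref{eq:T1} reads $k_1<1$, $k_2<R_t$, $0<k_3<(1-k_1)(R_t-k_2)/L_t$, which is the gain set of \cite{Nahata}, and it implies $d>0$. Gains fulfilling the hypotheses of \cite[Theorem~1]{Tucci} belong to this set, since that theorem with $N=1$ makes $q$ Hurwitz. If $\lambda=0$, then $f_2=0$, $f_1=d$, $f_0=\beta d$, and \eqref{eq:T2} is automatic. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{Tucci}.

For $\lambda>0$, the same gains pass the test whenever $\beta$ is large enough. Indeed, $f_0/\beta\to d$ as $\beta\to\infty$, and the last inequality in \eqref{eq:T2}, divided by $\beta$, tends to the strict inequality $d+\lambda C_tb>(\sqrt d-\sqrt{\lambda C_tb})^2$. Hence, for a suitable $\beta$, an mG designed as in \cite{Tucci} whose lines fulfill Assumption~\ref{ass:line} can accept DGUs with non-passive loads without retuning its existing units.
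\end{rmk}

\begin{rmk}
Increasing $C_t$ by $C'\geq0$ preserves \eqref{eq:T1} and adds $\lambda C'\omega^2/(\alpha^2+\omega^2)\ge0$ to $\real\hat Y(\jj\omega)$. By Lemma~\ref{lem:freq}, the test is still passed. Thus the shunt capacitances of $\pi$-modeled lines, lumped at the buses, need not be known.
\end{rmk}

\subsection{PnP operations}
\label{sec:pnp}
\textbf{Plugging-in operation.} A DGU is admitted if it passes the test and its lines fulfill Assumption~\ref{ass:line}. No other controller is changed. The next result shows that this rule cannot be made more permissive without information on the rest of the mG.

\begin{thm}
\label{thm:exact}
Fix $\beta>\lambda\ge0$ and a DGU, labeled $1$, with load bound $g_1\ge0$ and arbitrary gains. The following statements are equivalent.
\begin{enumerate}[(a)]
\item DGU $1$ passes the test.
\item Every mG that consists of DGU $1$ and at most one other DGU passing the test, and fulfills Assumptions~\ref{ass:load} and \ref{ass:line}, has a locally asymptotically stable equilibrium.
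\item Every mG that consists of DGU $1$ and any number of DGUs passing the test, and fulfills Assumptions~\ref{ass:load} and \ref{ass:line}, has a globally asymptotically stable equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (c), and (c) clearly implies (b). Suppose that (a) fails. We use the admissible loads $I_{Li}(V)=I^0_{Li}-g_iV$, for which the closed loop is affine. If DGU 1 violates \eqref{eq:T1}, then $q_1$ is not Hurwitz, and DGU 1 alone contradicts (b).

Otherwise \eqref{eq:T2} is violated, and Lemma~\ref{lem:freq} gives $\omega>0$ with $\real\hat Y_1(\jj\omega)<0$. For $s_0=\sigma+\jj\omega$ with $\sigma>0$, consider the open sector
\[
\mathcal K=\{Cs_0+\kappa/s_0:\ C>0,\ \kappa>0\}=\{\zeta\ne0:\ |\arg\zeta|<\arg s_0\}.
\]
As $\sigma\to0$, $\arg s_0$ tends to $\pi/2$, while $-\hat Y_1(s_0)$ tends to a point with positive real part. We can therefore fix $\sigma>0$ such that $-\hat Y_1(s_0)\in\mathcal K$. Since $\mathcal K$ is open, for sufficiently small $R>0$ and $\gamma>0$ there are $C>0$ and $\kappa>0$ with
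\begin{equation}
\label{eq:match}
-\frac{\hat Y_1(s_0)}{1+RY_1(s_0)}=Cs_0+\frac\kappa{s_0}+\frac\gamma{s_0+\alpha}.
\end{equation}
Define DGU 2 by arbitrary $R_{t2},L_{t2}>0$ and
\[
C_{t2}=C,\qquad g_2=\lambda C,\qquad a_2=\beta g_2+\kappa+\gamma,\qquad b_2=\beta,\qquad c_2=\alpha\kappa .
\]
Its gains satisfy \eqref{eq:gains}, so it passes the test. By \eqref{eq:Yhat} and \eqref{eq:fdesign}, the right-hand side of \eqref{eq:match} is $\hat Y_2(s_0)$. Cancelling the factor $(s_0+\beta)/(s_0+\alpha)$, we get
\begin{equation}
\label{eq:match2}
Y_2(s_0)\big(1+RY_1(s_0)\big)=-Y_1(s_0).
\end{equation}
Join DGU 1 to DGU 2 by a line $l$ with resistance $R$ and zero inductance. Put
\[
\tV_1=e^{s_0t},\qquad\tV_2=\big(1+RY_1(s_0)\big)e^{s_0t},\qquad
\tv_i=-\frac{\tV_i}{s_0},\qquad\tI_{ti}=-\frac{a_is_0+c_i}{s_0(s_0+b_i)}\,\tV_i .
\]
The last two equations in \eqref{eq:dgu} hold, and the first one reduces to $Y_i(s_0)\tV_i=w_i$. Here $w_2=-w_1=\tI_l=(\tV_1-\tV_2)/R=-Y_1(s_0)e^{s_0t}$, so it holds for $i=1$ and, by \eqref{eq:match2}, for $i=2$. Thus $s_0$ is a closed-loop eigenvalue with positive real part, and (b) fails.
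\end{proof}
Exactness is relative to the chosen $\lambda$ and $\beta$, and the destabilizing DGU is a worst-case one. A particular mG may well be stable although one of its units fails the test.

\textbf{Unplugging operation.} Removing DGUs or lines preserves all three assumptions. Unplugging is therefore always allowed, even when it splits the graph.

Both operations, as well as load changes, produce voltage transients with an explicit bound.
\begin{cor}
\label{cor:event}
Let an mG, possibly disconnected, be at equilibrium. At time zero, let some lines be removed, some loads be changed, and a set $\EE^+$ of lines be inserted, the inductive ones with zero initial current. Suppose that Assumptions~\ref{ass:load}, \ref{ass:line} and \ref{ass:test} hold after the event, and let $\Delta I_i$ be the change of $\bar I_{ti}$. Then, for all $t\ge0$,
\[
\sum_{i\in\DD}C_{ti}\big(V_i(t)-V_{ref,i}\big)^2\le\frac\beta\alpha\sum_{i\in\DD}\frac{R_{ti}-k_{2,i}}{k_{3,i}}\,(\Delta I_i)^2+\Big(\frac\beta\alpha\Big)^3\sum_{l\in\EE^+}L_l\bar I_l^2 .
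\]
Moreover, $\Delta I_i=0$ unless the load or a line of DGU $i$ has changed.
\end{cor}
\begin{proof}
By \eqref{eq:equil}, the equilibrium voltages and the equilibrium currents of the retained lines do not change. This gives the last claim. With respect to the new equilibrium, $\tV_i(0)=0$, $\tI_{ti}(0)=-\Delta I_i$ and $c_i\tv_i(0)=b_i\tI_{ti}(0)$. Also, $\tI_l(0)=0$ on retained lines and $\tI_l(0)=-\bar I_l$ on new inductive lines. Substitute these values in \eqref{eq:H} and \eqref{eq:boundV}.
\end{proof}

\section{How loads beyond the limit destabilize the mG}
\label{sec:limit}
We now show that the bound $g\le C_t/\tau$ is a property of the plant, and not of the structure \eqref{eq:ctrl}. Consider two identical DGUs with the same reference $V_{ref}$ and the same load $I_L$, continuously differentiable near $V_{ref}$. They are joined by one line, oriented from 1 to 2, with inductance $L>0$ and resistance $L/\tau$. Letting $L\to0$ corresponds to shortening a cable of a fixed type. The resonance between the line and the two capacitors then becomes too fast for the filter currents to follow.

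\begin{thm}
\label{thm:limit}
In the above mG, let $g^*:=-I_L'(V_{ref})>C_t/\tau$.
\begin{enumerate}[(a)]
\item Consider any finite-dimensional controller $\dot x_c=F_c(x_c,y_c)$, $(u_1,u_2)=H_c(x_c,y_c)$, where $y_c=(V_1,V_2,I_{t1},I_{t2})$ and the maps $F_c,H_c$ are continuously differentiable and independent of $L$. Each closed-loop equilibrium with $V_1=V_2=V_{ref}$ is unstable for all sufficiently small $L$.
\item There is $\Delta V>0$ with the following property. For all $u_{max},I_{max}>0$ there are $\Gamma,L_0>0$ such that, if $L\le L_0$, $|I_{ti}(0)|\le I_{max}$ and
\[
|V_1(0)-V_2(0)|\ge\Gamma\sqrt L,
\]
then no measurable inputs with $|u_i|\le u_{max}$ keep both voltages in $[V_{ref}-\Delta V,V_{ref}+\Delta V]$ for all $t\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $V_d=V_1-V_2$ and $I_d=I_{t1}-I_{t2}$. From \eqref{eq:plant},
\begin{equation}
\label{eq:diff}
C_t\dot V_d=I_d-I_L(V_1)+I_L(V_2)-2I_l,\qquad \dot I_l=\frac{V_d}L-\frac{I_l}\tau,\qquad L_t\dot I_d=-V_d-R_tI_d+u_1-u_2 .
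\end{equation}

(a) At the equilibrium $I_l=0$, so the equilibrium does not depend on $L$. Use $\sqrt{C_t/2}\,V_d$ and $\sqrt L\,I_l$ as the first two coordinates, followed by $V_1+V_2$, $I_{t1}$, $I_{t2}$ and $x_c$. Neither $L$ nor $I_l$ appears in the equations of the latter variables. With $\Omega=\sqrt{2/(C_tL)}$, the Jacobian is therefore $\Omega J+A_0$, where
\[
J=\left[\begin{array}{cc|c}0&-1&0\\1&0&0\\\hline0&0&0\end{array}\right],\qquad
A_0=\left[\begin{array}{cc|c}g^*/C_t&0&\bullet\\0&-1/\tau&0\\\hline\bullet&0&\bullet\end{array}\right]
\]
and the blocks $\bullet$ are independent of $L$. The skew-symmetric matrix $J$ has the simple eigenvalue $\jj$, with left and right unit eigenvector $\nu=[1,-\jj,0,\dots,0]^T/\sqrt2$. By first-order perturbation of a simple eigenvalue \cite[Theorem~6.3.12]{Horn}, $J+\Omega^{-1}A_0$ has an eigenvalue $\jj+\Omega^{-1}\nu^*A_0\nu+o(\Omega^{-1})$ as $\Omega\to\infty$. Hence the Jacobian has an eigenvalue whose real part tends to
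\[
\nu^*A_0\nu=\frac12\Big(\frac{g^*}{C_t}-\frac1\tau\Big)>0 .
\]
Instability follows from Lyapunov's indirect method.

(b) Choose $\Delta V>0$ and constants $C_t/\tau<\bar g<g_-\le g_+$ such that $g_-\le-I_L'\le g_+$ on the band $[V_{ref}-\Delta V,V_{ref}+\Delta V]$. Suppose that both voltages stay in the band for all $t\ge0$. Then $I_L(V_1)-I_L(V_2)=-g(t)V_d$ with $g(t)\in[g_-,g_+]$. Since $R_t>0$, the third equation in \eqref{eq:diff} shows that $I_d$ and $\dot I_d$ are bounded. So is $\psi=\dot I_d+I_d/\tau$, with a bound that depends on $u_{max}$ and $I_{max}$ but not on $L$ or on the particular solution. With $\zeta=\sqrt L\,(I_d-2I_l)$, we have almost everywhere
\[
C_t\dot V_d=g(t)V_d+\frac\zeta{\sqrt L},\qquad\dot\zeta=-\frac{2V_d}{\sqrt L}-\frac\zeta\tau+\sqrt L\,\psi .
\]
For $\Psi=\frac12C_tV_d^2+\frac14\zeta^2+\frac12\bar g\sqrt L\,V_d\zeta$, differentiation gives
\[
\dot\Psi=\big(g(t)-\bar g\big)V_d^2+\frac12\Big(\frac{\bar g}{C_t}-\frac1\tau\Big)\zeta^2
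+\frac{\bar g\sqrt L}2\Big(\frac{g(t)}{C_t}-\frac1\tau\Big)V_d\zeta
+\frac{\sqrt L}2\,\psi\big(\zeta+\bar g\sqrt L\,V_d\big).
\]
Let $X=[V_d,\zeta]^T$. The first two terms are bounded below by a positive multiple of $\|X\|^2$. The third is $O(\sqrt L\,\|X\|^2)$ and the fourth is $O(\sqrt L\,\|X\|)$. By Young's inequality, there are positive constants $L_0,\theta_1,\dots,\theta_4$, independent of $L$ and of the solution, such that for $L\le L_0$
\[
\theta_1\|X\|^2\le\Psi\le\theta_2\|X\|^2,\qquad\dot\Psi\ge\theta_3(\Psi-\theta_4L).
\]
Take $\Gamma^2>\theta_4/\theta_1$. Then $\Psi(0)>\theta_4L$, and so $\Psi(t)\to\infty$. On the other hand, $V_d$ and $I_d$ are bounded, and for fixed $L$ so is $I_l$, by the second equation in \eqref{eq:diff}. Hence $\Psi$ is bounded, a contradiction.
\end{proof}

Part (a) covers centralized and observer-based controllers. Together with Theorem~\ref{thm:main} and Proposition~\ref{pr:design}, it yields the following equivalence. Copies of a given DGU can be stabilized by a fixed smooth local feedback from voltage and filter current, for all loads as in Assumption~\ref{ass:load} and all networks with line time constants at most $\tau$, if and only if $g\le C_t/\tau$. Letting $\tau$ grow shows that, for such controllers, a negative incremental conductance cannot be admitted when nothing is known about the lines.

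Part (b) makes no assumption on how the inputs are generated. It thus applies to the derivative feedback of \cite{Cucuzzella} once the command is bounded. Beyond the limit, arbitrarily small voltage errors leave a fixed band if the line is short enough. Below the limit, Corollary~\ref{cor:zip} excludes this behavior for ZIP loads, with bounded commands.

\section{Design example}
\label{sec:example}
We take $R_t=0.2\ \Omega$, $L_t=1.8$ mH and $C_t=2.2$ mF, as for the first DGU in \cite[Table~2]{Tucci}, and $V_{ref}=48$ V. All lines in that table have time constants below $\tau=100\ \mu$s. The load limit is then $C_t/\tau=22$ S, and \eqref{eq:ziplimit} admits pure constant-power loads of up to $50.6$ kW at this DGU, converter ratings aside. The condition of \cite{Nahata} admits none.

Lighter loads allow a smaller $\lambda$, and hence smaller gains. Consider a pure constant-power load of at most $3.5$ kW and $V_{min}=40$ V. Then \eqref{eq:zip} holds with $g=2.2$ S, and we can take $\lambda=10^3$ s$^{-1}$, which admits all lines with time constants up to $1$ ms. With $\beta=2\cdot10^3$ s$^{-1}$, conditions \eqref{eq:gains} become, in SI units,
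\[
k_2=-3.4,\qquad k_1<-6.92,\qquad 0<k_3<10^3\,(-6.92-k_1).
\]
They are met by $K=[-9\ \ {-3.4}\ \ 1000]$. This DGU can be connected through such lines to any number of units that pass the test for the same $\lambda$ and $\beta$. If its load limits the current below $40$ V, the other loads fulfill Assumption~\ref{ass:load} and saturation is neglected, stability is global. By \eqref{eq:boundV}, a perturbation of the voltages alone is then amplified by at most $\beta/\alpha=2$ in the capacitance-weighted norm.

\section{Conclusions}
The line-independent controllers of \cite{Tucci} can be tuned locally to stabilize mGs with dynamic lines and nonlinear loads of slope down to $-C_t/\tau$. Stability is global in the unsaturated model, and regional with ideal ZIP loads and saturation. For given common parameters the plug-in test cannot be relaxed, and no smooth feedback from the same measurements has a better load limit. The results concern averaged Buck converters, static loads and a DGU at every bus. Buses with constant-power loads and no source, as in \cite{Belk}, are not covered: there, even the existence of an equilibrium depends on the line resistances. Extending the large-signal analysis to such buses and to other converter types is left for future work.

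\end{document}
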